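\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfmu}{\bm{\mu}}
\newcommand{\bfGam}{\bm{\Gamma}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\ErRe}{Erd\H{o}s-R\'{e}nyi }

\begin{document}
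\title{Optimal Error-Free Recovery of Erd\H{o}s-R\'{e}nyi Graph Alignment via Kernel Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the planted alignment of two correlated \ErRe graphs can be reported without a single wrong pair.
When the intersection graph has constant average degree $\lambda$, we identify the vertices that can be matched in this way.
This gives the optimal error-free fraction for all but countably many values of the correlation exponent, and likewise the optimal fraction for every budget of $n^\beta$ errors.
When both graphs have constant average degree and constant noise, the optimal error-free fraction is exactly $\Pr[\Poi(\lambda\theta)\geq 3]$, where $\theta$ is the largest solution of $\theta=1-e^{-\lambda\theta}$.
When the intersection degree grows, almost all vertices can be matched without error as soon as the mutual information per vertex pair exceeds $(2+\epsilon)(\log n)/n$, and the constant $2$ is optimal.
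\end{abstract}

An estimator for graph alignment is allowed to leave vertices unmatched, so it is natural to require that every pair it does report be correct.
Cullina, Kiyavash, Mittal, and Poor \cite{CKMP} studied this requirement for correlated \ErRe graphs.
Under sparsity and strong correlation assumptions, they proved that an error-free matching of size $n-o(n)$ can be found if the average degree of the intersection graph tends to infinity, and cannot be found if it is bounded.

We strengthen both halves of their theorem.
For constant intersection degree, we find the optimal fraction of vertices and say which vertices they are.
For growing intersection degree, we replace the sparsity and correlation assumptions by the sharp condition.

\subsection*{Related work}
The limits of exact recovery were found by Cullina and Kiyavash \cite{CK} and by Wu, Xu, and Yu \cite{WXY}.
The latter also located the threshold for matching dense subsampled graphs with $o(n)$ errors.
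For constant intersection degree, Hall and Massouli\'e \cite{HM} and Ganassali, Massouli\'e, and Lelarge \cite{GML} bounded the achievable overlap with the planted alignment, and Ding and Du \cite{DD} found when it is positive.

The closest earlier result is that of Du \cite{Du}.
He expressed the optimal overlap, for all but countably many correlation exponents, through the balanced loads of Hajek \cite{Hajek} and of Anantharam and Salez \cite{AS}.
Vassaux \cite{Vassaux} extended this approach to inhomogeneous graphs.
Both authors allow $o(n)$ wrong pairs.
Du's theorem is the endpoint $\beta=1$ of our Theorem~\ref{thm:fraction}, and we show that the error-free endpoint $\beta=0$ has a different answer.

Error-free guarantees are known for the $k$-core estimator with a large enough constant $k$ \cite{GRS,RS}, and for efficient algorithms above Otter's threshold \cite{MWXY,CWY}.
To our knowledge, none of them has a matching converse at constant intersection degree.
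Our results are information theoretic, and our estimators use exhaustive search.

\section{Model}
\subsection{Notation}
Let $|\mcU_a|=|\mcU_b|=n$.
We treat a matching $\nu\subseteq\mcU_a\times\mcU_b$ both as a set of pairs and as a partial injection.
An edge \emph{meets} a vertex set if it has at least one end in that set.
We write $e_G(U)$ for the number of edges of $G[U]$, $N(v)$ for a neighborhood, and w.h.p.\ for ``with probability $1-o(1)$''.
The main random objects are set in boldface.

\subsection{Correlated graphs}
Let $\bfmu:\mcU_a\to\mcU_b$ be a uniform bijection.
Given $\bfmu$, the pairs of edge indicators $(\bfG_a(\{u,v\}),\bfG_b(\{\bfmu(u),\bfmu(v)\}))$ are independent and equal $(i,j)$ with probability $p_{ij}$.
Let $p_{1*}=p_{10}+p_{11}$, $p_{*1}=p_{01}+p_{11}$, and
\[
 r=\frac{p_{11}}{p_{1*}p_{*1}},\qquad R=\frac{p_{11}p_{00}}{p_{10}p_{01}},\qquad z=\frac r2 .
\]
The aligned intersection $G_a\wedge_\nu G_b$ has vertex set $\nu$.
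Two pairs are adjacent in it if their left ends are adjacent in $G_a$ and their right ends are adjacent in $G_b$.
We often name a pair by its left end.
The true intersection graph $\bfH=\bfG_a\wedge_{\bfmu}\bfG_b$ is distributed as $G(n,p_{11})$.

When $np_{11}\to\lambda\in(0,\infty)$, we use the following standard facts.
W.h.p.\ $\bfH$ has at most $\lambda n$ edges, maximum degree at most $\log n$, $(e^{-\lambda}+o(1))n$ isolated vertices, and at most $o(n)$ vertex-disjoint cycles.
It converges locally in probability to the Galton-Watson tree $\bfT$ with root $o$ and $\Poi(\lambda)$ offspring.

\subsection{Estimating a planted alignment}
For a bijection $\sigma$, let $e(\sigma)$ be the number of edges of $\bfG_a\wedge_\sigma\bfG_b$.
If all $p_{ij}$ are positive, the posterior distribution of $\bfmu$ is $\Pi(\sigma)\propto R^{e(\sigma)}$.
An estimator maps the two graphs to a matching.
Its pairs in $\bfmu$ are \emph{correct} and the others are \emph{wrong}.

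\begin{definition}
For $\beta\in[0,1]$, let $\phi_\beta$ be the supremum of all $x$ such that some estimator w.h.p.\ has at least $xn$ correct pairs and fewer than $n^\beta$ wrong pairs.
\end{definition}
Thus $\phi_0$ is the optimal error-free fraction and $\phi_1$ is the optimal overlap.

\subsection{Kernels and kernel alignments}
\begin{definition}
Let $t>0$ and $\beta\in[0,1]$.
The kernel $\mcK_{t,\beta}(G)$ consists of the vertices $v$ that have a \emph{witness}: a set $U\ni v$ such that every $S\subseteq U$ meets at least
\[
 t\big(|S|+(1-\beta)\ind(v\in S)\big)
\]
edges of $G[U]$.
\end{definition}
When $\beta=0$, each vertex of the witness must be paid for by $t$ edges, and $v$ must be paid for twice.
The kernel shrinks as $t$ grows, and it contains the $k$-core when $k\geq4t$.

\begin{definition}
A pair is a \emph{candidate} if it lies in $\mcK_{t,\beta}(\bfG_a\wedge_\nu\bfG_b)$ for some matching $\nu$.
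The kernel alignment estimator $\hat{\bfmu}_{t,\beta}$ returns each candidate that shares no end with another candidate.
\end{definition}

The kernel also has a variational description.
For a finite graph $G$, let
\[
 f_t(U)=e_G(U)-t|U|,\qquad F_t=\max_U f_t(U),\qquad D_t(T)=F_t-\max_{U\supseteq T}f_t(U).
\]
A superscript will indicate the graph when needed.
The function $f_t$ is supermodular, that is, $f_t(U\cup W)+f_t(U\cap W)\geq f_t(U)+f_t(W)$.
Hence $D_t(T\cup T')\leq D_t(T)+D_t(T')$.
Also $0\leq D_t(\{v\})\leq t$.
Define
\begin{equation}\label{strength}
 h_t(v)=t+\max_{U\ni v}f_t(U)-\max_{U\not\ni v}f_t(U)=\max_{J\subseteq N(v)}\big(|J|-D_t^{G-v}(J)\big).
\end{equation}

\begin{lemma}\label{lem:strength}
We have $v\in\mcK_{t,\beta}(G)$ if and only if $h_t(v)\geq(2-\beta)t$.
\end{lemma}
\begin{proof}
If the inequality holds, some maximizer $U$ of $f_t(U)-(1-\beta)t\ind(v\in U)$ contains $v$.
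Comparing $U$ with each $U\setminus S$ shows that it is a witness.
Conversely, if $U$ is a witness and $v\notin W$, then $f_t(U\cup W)-f_t(W)\geq f_t(U)-f_t(U\cap W)\geq(1-\beta)t$.
\end{proof}

To describe the size of the kernel we use balanced loads.
Split a unit of weight on each edge between its two ends, and let the load $\ell(v)$ be the total received by $v$.
The splitting is \emph{balanced} if no edge gives weight to an end whose load is strictly larger than that of its other end.
Balanced splittings of a finite graph exist and all give the same loads \cite{Hajek}.
The same holds almost surely on $\bfT$, among splittings that are measurable isomorphism-invariant functions of the tree \cite[Theorem 1]{AS}.
In both cases let $X_t=\{v:\ell(v)\geq t\}$.

\begin{definition}
Let $\psi_\beta(t)$ be the probability that $o\in X_t$ and every finite connected set $S$ with $o\in S\subseteq X_t$ meets at least $t(|S|+1-\beta)$ edges of $\bfT[X_t]$.
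\end{definition}

\subsection{Results}
\begin{theorem}[Achievability]\label{thm:main}
Suppose that
\begin{align}
 np_{11}&\to\lambda\in(0,\infty),\label{density}\\
 r&=n^{\alpha+o(1)}\quad\text{for some }\alpha\in(0,1].\label{correlation}
\end{align}
Fix $\beta\in[0,1]$ and $t>1/\alpha$.
There is $\delta>0$ such that w.h.p.\ $\hat{\bfmu}_{t,\beta}$ has at most $n^{\beta-\delta}$ wrong pairs and correctly matches all but at most $2n^{\beta-\delta}$ vertices of $\mcK_{t,\beta}(\bfH)$.
In particular, w.h.p.\ $\hat{\bfmu}_{t,0}\subseteq\bfmu$ and $\hat{\bfmu}_{t,0}$ matches every vertex of $\mcK_{t,0}(\bfH)$.
\end{theorem}
This is proved in Section~\ref{sec:achievability}.
If the graphs are subsampled from a common parent graph, \eqref{correlation} says that the parent has edge density $n^{-\alpha+o(1)}$, which is the regime of \cite{DD,Du}.

\begin{theorem}[Converse]\label{thm:converse}
Suppose that \eqref{density} and \eqref{correlation} hold and that
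\begin{equation}\label{noise}
 \min(p_{01},p_{10})\geq n^{-1-o(1)}.
\end{equation}
Fix $\beta\in[0,1]$, $0<t<1/\alpha$, and $\epsilon>0$, and let $0\le b\leq n^{\beta+o(1)}$.
For every estimator, the probability that it has at most $b$ wrong pairs and correctly matches at least $\epsilon n$ vertices outside $\mcK_{t,\beta}(\bfH)$ is $o(1)$.
\end{theorem}
This is proved in Section~\ref{sec:converse}.
Condition \eqref{noise} excludes the case in which one graph is very nearly a subgraph of the other.
The two theorems identify the recoverable vertices up to an arbitrarily small change in $t$.
The next one counts them.

\begin{theorem}[Optimal fraction]\label{thm:fraction}
The function $\psi_\beta$ is nonincreasing, and under \eqref{density}--\eqref{noise},
\[
 \lim_{t\downarrow1/\alpha}\psi_\beta(t)\leq\phi_\beta\leq\lim_{t\uparrow1/\alpha}\psi_\beta(t).
\]
So for each $\lambda$ and $\beta$, we have $\phi_\beta=\psi_\beta(1/\alpha)$ for all but countably many $\alpha$.
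If $\psi_0$ and $\psi_1$ are continuous at $1/\alpha$, then either $\phi_0=\phi_1=0$ or $0<\phi_0<\phi_1$.
\end{theorem}
At a jump of $\psi_\beta$ this theorem leaves a gap.
For graphs of constant average degree, where $\alpha=1$, a finer argument gives the error-free fraction in closed form for every $\lambda$.

\begin{theorem}[Constant average degree]\label{thm:constant}
Suppose that \eqref{density} holds and $p_{01},p_{10}=\Theta(1/n)$.
Let $\theta$ be the largest solution of $\theta=1-e^{-\lambda\theta}$.
Then $\phi_0=\Pr[\Poi(\lambda\theta)\geq3]$.
\end{theorem}
This is the fraction of vertices of degree at least three in the $2$-core of $\bfH$, that is, in its classical kernel.
It is positive exactly when $\lambda>1$, whereas the $k$-cores with $k\geq3$ are empty for $\lambda<3.35$.
At $\lambda=2$ we get $\phi_0\approx0.215$, while Du's overlap guarantee is the $2$-core fraction, about $0.473$.

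Finally, let $I(p)$ be the mutual information between two bits with joint law $p$.
Complementing a graph if necessary, one can always arrange that $p_{1*},p_{*1}\leq1/2$.

\begin{theorem}[Growing degree]\label{thm:growing}
Suppose that $p_{1*},p_{*1}\leq1/2$ and $np_{11}\to\infty$.
If $\liminf nI(p)/\log n>2$, then some estimator w.h.p.\ satisfies $\hat{\bfmu}\subseteq\bfmu$ and $|\hat{\bfmu}|\geq n-o(n)$.
If $\limsup nI(p)/\log n<2$, then no estimator does.
\end{theorem}
The negative statement is the entropy bound noted in \cite[Remark 1]{WXY}.
The positive statement removes the $o(n)$ errors allowed at this threshold in \cite{WXY}.
It covers all the parameters in the achievability theorem of \cite{CKMP}, which assumes $np_{11}\to\infty$, $p_{11}\leq1/(8e^3)$, and $R^{-1}+p_{01}+p_{10}\leq n^{-\Omega(1)}$.
Indeed, those conditions give $1/r\leq p_{11}+n^{-\Omega(1)}$, and then $I(p)\geq p_{11}(\log r-1)$ gives $nI(p)/\log n\to\infty$.

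Theorems~\ref{thm:fraction}, \ref{thm:constant}, and \ref{thm:growing} are proved in the appendices.

\subsection{Proof outline}
For achievability we use the cycle-path decomposition of \cite{CKMP}, but apply it only to a \emph{connected} set of wrong pairs.
Roughly $n^{s+1-\alpha m}$ such sets have $s$ pairs and meet $m$ edges.
The extra $1$ in this exponent is the reason that one vertex is paid for twice.

The converse passes through three scales.
We first bound the posterior probability of the true alignment on a set of linear size, by making rigorous the partition function heuristic of Du \cite[Section 1.2]{Du}.
We then deduce a bound for sets of bounded size.
Applying it to the neighbors of a deleted vertex, in the manner of the cavity method, bounds the posterior odds that this vertex is matched correctly.

These odds control only the expected number of errors, which could come from a rare event.
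To exclude this, we reveal $\bfmu$ on a sparse random set and use that set to audit the estimator.
Revealing random coordinates is a familiar device for decoupling posteriors \cite{Montanari}.

\section{Achievability}\label{sec:achievability}
Throughout this section, \eqref{density} and \eqref{correlation} hold and $t>1/\alpha\geq1$.
We condition on $\bfmu$ and name the vertices so that it is the identity on $[n]$.

\subsection{Connected errors}
Let $\sigma:S_a\to S_b$ be a nonempty matching of $s$ wrong pairs.
Extend it by the identity on $O=[n]\setminus(S_a\cup S_b)$, and let it act on unordered pairs.
Let $\bfK_\sigma$ be the set of edges $e=\{u,w\}$ of $\bfG_a$ such that $u\in S_a$, $w\in S_a\cup O$, and $\sigma e$ is an edge of $\bfG_b$.

\begin{definition}
The matching $\sigma$ is \emph{bad} if some $K\subseteq\bfK_\sigma$ has the following properties:
\begin{enumerate}
\item[(i)] $K$ induces a connected graph on $S_a$;
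\item[(ii)] every $S\subseteq S_a$ meets at least $t|S|$ edges of $K$;
\item[(iii)] $|K|\geq t(s+1-\beta)$.
\end{enumerate}
\end{definition}

Every wrong candidate belongs to a bad matching.
To see this, take a witness for the candidate, and let $\sigma$ be the component of the candidate in the subgraph induced by the wrong pairs of the witness.
Every edge of the witness that leaves $\sigma$ ends at a correct pair, and the vertex of such a pair lies in $O$.
The witness inequalities now give (ii) and (iii).

\subsection{Lifted matchings}\label{sec:lifted}
Let $(\bfA_i,\bfB_i)_{i\in\mcI}$ be finitely many independent pairs of bits with law $p$, and let $\tau$ be a partial injection of $\mcI$ into itself.
Every subset $K$ of its domain splits uniquely into \emph{pieces}.
A piece is either a whole cycle of $\tau$, or a \emph{run} $\{i,\tau i,\dots,\tau^{j-1}i\}$ with $i\notin\tau K$ and $\tau^ji\notin K$.
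There are $\rho=|K\setminus\tau K|$ runs, and
\begin{equation}\label{pieces}
 \Pr[\bfA_i=\bfB_{\tau i}=1\text{ for all }i\in K]=p_{11}^{|K|-\rho}(p_{1*}p_{*1})^\rho=p_{11}^{|K|}r^{-\rho}.
\end{equation}
So a cycle of length $j$ contributes the factor $p_{11}^j$, and a run of length $j$ contributes $p_{11}^j/r$.
Since $p_{11}\leq\min(p_{1*},p_{*1})$, we have $zp_{11}\leq1/2$, and therefore
\begin{equation}\label{runs}
 \sum_{j\geq1}z^jp_{11}^j/r\leq p_{11}.
\end{equation}
In this section $\mcI=\binom{[n]}2$ and $\tau$ is the action of $\sigma$ on pairs.

\subsection{First moment bounds}
The arcs $u\to\sigma(u)$, $u\in S_a$, form $q=|S_a\setminus S_b|$ paths and some number $c\leq s/2$ of cycles.
We call these the \emph{orbits} of $\sigma$.
Together they have $s+q$ vertices.

\begin{lemma}\label{lem:large}
For some constant $s_0$, the expected total size of the bad matchings with $s>s_0$ is $O(1/n)$.
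\end{lemma}
\begin{proof}
Fix $\sigma$.
Put $y_u=1$ on its paths, $y_u=1-1/k$ on its cycles of length $k$, and $y_u=0$ on $O$.
For $e=\{u,w\}$ put $y_e=\max(y_u,y_w)$, which is constant on each piece.
Suppose that $K$ satisfies (i) and (ii).
Applying (ii) to $\{u\in S_a:y_u>x\}$ and integrating over $x\in[0,1]$ gives
\[
 \sum_{e\in K}y_e\geq t\sum_{u\in S_a}y_u=t(s-c).
\]
Call a piece a \emph{link} if its edges lie within $S_a$ and join two different orbits.
All edges of a link join the same two orbits, so by (i) the set $K$ has at least $q+c-1$ links.

Define the weight of a piece to be its factor in \eqref{pieces}, multiplied by $\prod_ez^{y_e}$ over its edges, and multiplied by $n/s$ if it is a link.
A union bound over $K$ gives
\[
 \Pr[\sigma\text{ is bad}]\leq z^{-t(s-c)}(s/n)^{q+c-1}e^{W},
\]
where $W$ is the total weight of all possible pieces.

We claim that $W=O(s)$.
Ignore the factor $n/s$ for the moment.
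By \eqref{runs}, the runs with a given first edge have total weight at most $p_{11}$.
Now consider a cyclic piece of length $j$ through $e=\{u,w\}$.
If $\sigma^j$ fixes $u$ and $w$, then $y_e\leq1-1/j$, and the weight is at most $z^{j-1}p_{11}^j\leq p_{11}$.
Otherwise $u$ and $w$ are opposite vertices of one even cycle of $\sigma$.
There are at most $s$ pieces of this last kind; they have weight at most one and are not links.
Restoring the factor $n/s$, we get $W\leq2p_{11}(sn+s^2\cdot n/s)+s=O(s)$.

To count matchings with given $(s,q,c)$, list the orbits in any order, marking the last vertex of each as the end of a path or of a cycle.
This shows that there are at most
\[
 \frac{(3n)^{s+q}}{(q+c)!}\leq e^{O(s)}n^{s+q}s^{-(q+c)}
\]
of them.
The expected number of bad ones is therefore at most $e^{O(s)}n(n/z^t)^{s-c}$.
Since $\alpha t>1$ and $s-c\geq s/2$, this is at most $n^{1-\delta's}$ for some $\delta'>0$ and all large $n$.
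Multiply by $s$ and sum over $q,c\leq s$ and $s>s_0$, with $s_0\geq3/\delta'$.
\end{proof}

\begin{lemma}\label{lem:small}
For every constant $s_0$, there is $\delta>0$ such that the expected number of bad matchings with $s\leq s_0$ is $O(n^{\beta-2\delta})$.
\end{lemma}
\begin{proof}
We may assume that $K$ has bounded size.
Indeed, (i)--(iii) survive if we keep only a spanning tree of $S_a$ together with $\lceil t(s_0+1)\rceil$ edges at each vertex of $S_a$, or all of its edges if it has fewer.
So $(\sigma,K)$ has one of finitely many isomorphism types.

Fix a type.
Let $K$ have $m$ edges and $\rho$ runs, and let it use $d$ vertices of $O$.
As $K$ is connected, its cycle rank is $\gamma=m-(s+d)+1\geq0$.
By \eqref{pieces}, the expected number of occurrences of the type is at most
\[
 n^{s+q+d}p_{11}^mr^{-\rho}=n^{x+o(1)},\qquad x=1-\gamma+q-\alpha\rho .
\]
It suffices to prove that $x<\beta$.
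An edge meeting $S_a\setminus S_b$ cannot lie in $\sigma K$, so (ii) gives $\rho\geq tq$.
Thus $x\leq1-\gamma-(\alpha-1/t)\rho$.
This is negative except possibly in two cases.

Suppose that $\gamma=1$ and $\rho=0$.
Then $x=0$ and $\sigma K=K$.
A vertex of $O$ adjacent to $u$ is also adjacent to $\sigma(u)\neq u$, so $s+d=m\geq s-1+2d$.
Hence $m\leq s+1$.
Since $t>1$, (iii) forces $\beta>0=x$.

Suppose that $\gamma=0$.
Then $K$ is a tree, and by (i) its vertices in $O$ are leaves.
The edge at such a leaf is moved by $\sigma$, so it is not in $\sigma K$.
Therefore $K\cap\sigma K$ is a forest on $S_a\cap S_b$, and $m-\rho\leq s-q$.
Using $\alpha\leq1$ and (iii), we get $x\leq1+s-\alpha m<\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:large} and \ref{lem:small} and Markov's inequality, w.h.p.\ there are at most $n^{\beta-\delta}$ wrong candidates, for a small enough $\delta>0$.
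The correct pair of each vertex of $\mcK_{t,\beta}(\bfH)$ is a candidate, and each wrong candidate shares an end with only two correct pairs.
\end{proof}

\section{Converse}\label{sec:converse}
In this section \eqref{density}--\eqref{noise} hold, $t^*=1/\alpha$, and $0<t<t^*$.
The quantities $f$, $F$, $D$, and $h$ refer to $\bfH$.
Since $p_{1*},p_{*1}\leq1/r$, we have $p_{00}\to1$.
Also $R/r=p_{00}(1+p_{11}/p_{10})(1+p_{11}/p_{01})$.
Hence for large $n$,
\begin{equation}\label{Rz}
 1\leq z\leq R\leq zn^{o(1)},\qquad z=n^{\alpha+o(1)}.
\end{equation}

We will use the following estimate twice.
\begin{lemma}\label{lem:overlap}
In the setting of Section~\ref{sec:lifted}, let $\pi$ be a fixed measure on permutations of $\mcI$.
Let $\bfK_\tau=\{i:\bfA_i=\bfB_{\tau i}=1\}$, $\bfN=\{i:\bfA_i=\bfB_i=1\}$, and $\pi_J=\pi(\{\tau:\tau J=J\})$.
There is a random variable $\bfY\geq0$ with $\E\bfY\leq e^{2|\mcI|p_{11}}$ such that
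\[
 \sum_\tau\pi(\tau)z^{|\bfK_\tau|}\leq\bfY\max_{J\subseteq\bfN}z^{|J|}\pi_J .
\]
\end{lemma}
\begin{proof}
Let $\bfJ_\tau$ be the union of the cyclic pieces of $\bfK_\tau$.
It is a $\tau$-invariant subset of $\bfN$.
The inequality thus holds with $\bfY=\sum_\tau\pi(\tau)z^{|\bfK_\tau\setminus\bfJ_\tau|}/\pi_{\bfJ_\tau}$, the sum being over the support of $\pi$.
For a $\tau$-invariant set $J$, summing \eqref{pieces} over the possible runs and using \eqref{runs} gives
\[
 \E\big[z^{|\bfK_\tau\setminus J|}\ind(\bfJ_\tau=J)\big]\leq p_{11}^{|J|}(1+p_{11})^{|\mcI|}.
\]
Summing first over $\tau$ and then over $J$, we get $\E\bfY\leq(1+p_{11})^{2|\mcI|}$.
\end{proof}

\subsection{Many vertices}
The next lemma says that no way of guessing does much better on a set $T$ than $n^{-\alpha D_{t^*}(T)}$.

\begin{lemma}\label{lem:guess}
Let $\omega$ be a nonnegative function on matchings, determined by $(\bfG_a,\bfG_b)$ and independent randomness.
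For every $\epsilon>0$, w.h.p.\ all $T\subseteq\mcU_a$ satisfy
\[
 \omega(\bfmu|_T)\leq n^{-\alpha D_{t^*}(T)+\epsilon n}\sum_\nu\omega(\nu).
\]
\end{lemma}
\begin{proof}
Let $\tilde\Pi(\nu)=\Pi(\{\sigma\supseteq\nu:e(\sigma)\leq\lambda n\})$.
Given the graphs and $\omega$, the expectation of $\sum_T\omega(\bfmu|_T)/\tilde\Pi(\bfmu|_T)$ on the event $e(\bfmu)\leq\lambda n$ is at most $\sum_\nu\omega(\nu)$.
So w.h.p.\ $\omega(\bfmu|_T)\leq n\tilde\Pi(\bfmu|_T)\sum_\nu\omega(\nu)$ for all $T$.
It remains to bound $\tilde\Pi(\bfmu|_T)$.
For this we name the vertices so that $\bfmu$ is the identity.

The permutations that fix a maximizer $U$ of $f_{t^*}$ pointwise show that w.h.p.
\begin{equation}\label{Zlower}
 \sum_\sigma R^{e(\sigma)}\geq(n-|U|)!\,R^{e_{\bfH}(U)}\geq n^{n+\alpha F_{t^*}-o(n)}.
\end{equation}
Next apply Lemma~\ref{lem:overlap} with $\mcI=\binom{[n]}2$ and with $\pi$ the counting measure on the vertex permutations that fix $T$ pointwise.
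Summed over all $T$, the resulting variables $\bfY$ have expectation $e^{O(n)}$.
By \eqref{Rz}, w.h.p.\ for all $T$,
\begin{equation}\label{Zupper}
 \sum_{\sigma\supseteq\bfmu|_T,\ e(\sigma)\leq\lambda n}R^{e(\sigma)}\leq n^{o(n)}\max_{J\subseteq E(\bfH)}n^{\alpha|J|}|\Aut_T(J)|,
\end{equation}
where $\Aut_T(J)$ consists of the automorphisms of $([n],J)$ that fix $T$ pointwise.

Let $k$ be the number of components of $([n],J)$ disjoint from $T$.
Specifying an automorphism along a spanning forest gives $|\Aut_T(J)|\leq n^k(\log n)^n=n^{k+o(n)}$.
Let $U\supseteq T$ now be the union of the components that intersect $T$ or contain a cycle.
Only $o(n)$ components contain a cycle.
A component outside $U$ with $j$ vertices is a tree, so it contributes $\alpha(j-1)+1\leq j$ to $\alpha|J|+k$.
Thus
\[
 \alpha|J|+k\leq\alpha e_{\bfH}(U)+n-|U|+o(n)\leq n+\alpha\big(F_{t^*}-D_{t^*}(T)\big)+o(n).
\]
Dividing \eqref{Zupper} by \eqref{Zlower} completes the proof.
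\end{proof}

\subsection{A few vertices}
The gap between $t$ and $t^*$ makes the costs of distant vertices add up.

\begin{lemma}\label{lem:separated}
Let $L\geq t/(t^*-t)$ be an integer.
If the vertices of $T$ are at pairwise distance greater than $2L$, then $D_{t^*}(T)\geq\sum_{w\in T}D_t(\{w\})$.
\end{lemma}
\begin{proof}
Let $U$ maximize $f_t$, let $W\supseteq T$, and let $S_1,S_2,\dots$ be the components of the graph induced on $S=W\setminus U$.
By supermodularity,
\begin{align*}
 F_{t^*}-f_{t^*}(W)&\geq f_{t^*}(W\cap U)-f_{t^*}(W)\geq f_t(U)-f_t(U\cup S)+(t^*-t)|S|\\
 &=\sum_j\big(F_t-f_t(U\cup S_j)+(t^*-t)|S_j|\big).
\end{align*}
Each summand is nonnegative.
If $S_j\cap T=\{w\}$, the summand is at least $D_t(\{w\})$.
If $|S_j\cap T|=k\geq2$, then $|S_j|\geq kL$, so the summand is at least $kt\geq\sum_{w\in S_j\cap T}D_t(\{w\})$.
Finally, $D_t(\{w\})=0$ for $w\in U$.
\end{proof}

Let $\bfGam\subseteq\mcU_a$ contain each vertex with probability $\eta=o(1)$, independently of everything else.
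We call its members \emph{seeds}.
Let $\Pi_{\bfGam}$ be the posterior given the graphs and $\bfmu|_{\bfGam}$.

\begin{lemma}\label{lem:few}
Fix $k\geq1$ and $\epsilon>0$.
For any given $C\subseteq\mcU_a$ of size $k$, w.h.p.
\[
 \Pi_{\bfGam}\big(\{\sigma:\sigma(C)=\bfmu(C)\}\big)\leq n^{-\alpha D_t(C)+\epsilon}.
\]
\end{lemma}
\begin{proof}
Call $C$ \emph{exceptional} if the inequality fails.
By symmetry, the probability of this does not depend on $C$.
Suppose that it stays bounded away from zero along a subsequence.
Fix $\lfloor n/k\rfloor$ disjoint sets of size $k$, called blocks, and take $L$ from Lemma~\ref{lem:separated}.

Discard each block that has two vertices within distance $2L$ in $\bfH$, or that has a vertex whose ball of radius $2L$ contains more than $M$ vertices.
For a large constant $M$, a block is discarded with arbitrarily small probability.
So with probability bounded away from zero, $\Omega(n)$ exceptional blocks remain.
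Each is within distance $2L$ of at most $kM$ others.
We can therefore greedily choose at least $cn$ of them, for a constant $c>0$, whose union $T$ satisfies the hypothesis of Lemma~\ref{lem:separated}.

For a matching $\nu$ whose domain is a union of blocks, let
\[
 \omega(\nu)=\sum_{\xi}\prod_{C}\Pi\big(\sigma(C)=\nu(C)\ \big|\ \sigma|_{\bfGam}=\xi\big),
\]
where $\xi$ ranges over the injections $\bfGam\to\mcU_b$ and $C$ over the blocks in the domain of $\nu$.
Let $\omega$ vanish on other matchings.
W.h.p.\ $\sum_\nu\omega(\nu)\leq n^{|\bfGam|}(1+k!)^{n/k}=n^{o(n)}$.
On the other hand, the term $\xi=\bfmu|_{\bfGam}$, the subadditivity of $D_t$, and Lemma~\ref{lem:separated} give $\omega(\bfmu|_T)\geq n^{-\alpha D_{t^*}(T)+\epsilon cn}$.
This contradicts Lemma~\ref{lem:guess}.
\end{proof}

\subsection{One vertex}
Take $\eta=1/\log n$.
For $v\in\mcU_a$ let $\bfGam_v=\bfGam\setminus\{v\}$, and define the posterior odds
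\[
 \bfO_v=\frac{\Pi_{\bfGam_v}(\{\sigma:\sigma(v)=\bfmu(v)\})}{\Pi_{\bfGam_v}(\{\sigma:\sigma(v)\neq\bfmu(v)\})}.
\]

\begin{lemma}\label{lem:odds}
For any given $v$ and $\epsilon>0$, w.h.p.\ $\bfO_v\leq n^{\alpha h_t(v)-1+\epsilon}$.
\end{lemma}
\begin{proof}
Condition on $\bfmu(v)=v'$.
The graphs $\bfG_a-v$ and $\bfG_b-v'$ with seeds $\bfGam_v$ form a reduced instance of the model on $n-1$ vertices.
Let $\Pi^-$ be its posterior given the seeds.
For a bijection $\sigma$ of the reduced instance, let $\bfK_\sigma$ be the set of neighbors $w$ of $v$ in $\bfG_a$ such that $\sigma(w)$ is a neighbor of $v'$ in $\bfG_b$.
Let $i(\sigma)$ count the non-seed vertices that are isolated in the reduced intersection graph under $\sigma$.

Up to a common factor, $\Pi_{\bfGam_v}$ gives the extension $\sigma\cup\{(v,v')\}$ mass $\Pi^-(\sigma)R^{|\bfK_\sigma|}$.
For each vertex $u$ counted by $i(\sigma)$, we can instead send $v$ to $\sigma(u)$ and $u$ to $v'$.
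This keeps every edge of the reduced intersection graph, so the resulting bijection has mass at least $\Pi^-(\sigma)$.
Different choices of $(\sigma,u)$ give different bijections.
Therefore
\begin{equation}\label{ratio}
 \bfO_v\leq\frac{\sum_\sigma\Pi^-(\sigma)R^{|\bfK_\sigma|}}{\sum_\sigma\Pi^-(\sigma)\,i(\sigma)}.
\end{equation}

A sample from a posterior has the same joint law with the observations as the planted bijection.
Hence w.h.p.\ $\Pi^-$ puts mass at least $1/2$ on $\{i(\sigma)\geq e^{-\lambda}n/2\}$, and the denominator of \eqref{ratio} is $\Omega(n)$.

The terms of the numerator are proportional to the posterior given the full graphs, the seeds, and $\bfmu(v)$.
The expected mass of $\{|\bfK_\sigma|>M\}$ under that posterior is $\Pr[\deg_{\bfH}(v)>M]$.
Let $M\to\infty$ so slowly that $(R/z)^M=n^{o(1)}$.
Then w.h.p.\ the numerator is at most $2(R/z)^M\sum_\sigma\Pi^-(\sigma)z^{|\bfK_\sigma|}$.

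Given $\bfmu$, the edges at $v$ and $v'$ are independent of the reduced instance.
We may thus apply Lemma~\ref{lem:overlap} conditionally, with $\mcI=\mcU_a\setminus\{v\}$, $\tau=\bfmu^{-1}\sigma$, and $\pi(\tau)=\Pi^-(\sigma)$.
W.h.p.\ the numerator is then at most
\[
 n^{o(1)}\max_{J\subseteq N_{\bfH}(v)}z^{|J|}\,\Pi^-\big(\{\sigma:\sigma(J)=\bfmu(J)\}\big).
\]
Apply Lemma~\ref{lem:few} to the reduced instance, with $\epsilon/2$.
For each fixed $k$, the expected number of exceptional $k$-subsets of $N_{\bfH}(v)$ is $\binom{n-1}kp_{11}^k\cdot o(1)=o(1)$, by independence.
As $\deg_{\bfH}(v)$ is bounded in probability, w.h.p.\ no subset of $N_{\bfH}(v)$ is exceptional.
By \eqref{strength}, the numerator is w.h.p.\ at most $n^{\alpha h_t(v)+\epsilon/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We may assume that the estimator $\hat{\bfmu}$ is a deterministic function of the graphs.
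Let $\mcE_v$ be the event that $\hat{\bfmu}$ matches $v$ and has at most $b$ wrong pairs with left end in $\bfGam_v$.
This event is determined by the graphs and $\bfmu|_{\bfGam_v}$.

At most $b+1$ seeds $v$ can both be wrongly matched and satisfy $\mcE_v$.
Whether $v$ is a seed is independent of these two events, so
\begin{equation}\label{audit}
 \sum_v\Pr[\mcE_v,\ \hat{\bfmu}(v)\neq\bfmu(v)]\leq(b+1)\log n.
\end{equation}
Conditioning on the graphs and $\bfmu|_{\bfGam_v}$ shows that, for every $x>0$,
\begin{equation}\label{bayes}
 \Pr[\mcE_v,\ \hat{\bfmu}(v)=\bfmu(v),\ \bfO_v\leq x]\leq x\Pr[\mcE_v,\ \hat{\bfmu}(v)\neq\bfmu(v)].
\end{equation}
Let $\delta=(1-\alpha t)/2$ and $x=n^{1-\beta-\delta}$.
If $v\notin\mcK_{t,\beta}(\bfH)$, Lemma~\ref{lem:strength} gives $\alpha h_t(v)-1\leq1-\beta-2\delta$.
By Lemma~\ref{lem:odds} and symmetry, the expected number of such $v$ with $\bfO_v>x$ is $o(n)$.

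When $\hat{\bfmu}$ has at most $b$ wrong pairs, $\mcE_v$ holds for every matched $v$.
By \eqref{audit} and \eqref{bayes}, the number of correctly matched vertices outside $\mcK_{t,\beta}(\bfH)$, multiplied by the indicator of this event, has expectation at most $x(b+1)\log n+o(n)=o(n)$.
Markov's inequality finishes the proof.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:fraction}}
An edge leaving $X_t$ gives no weight to its end in $X_t$.
Consequently, both in a finite graph and in $\bfT$,
\begin{equation}\label{dense}
 \text{every finite }S\subseteq X_t\text{ meets at least }t|S|\text{ edges inside }X_t.
\end{equation}

\paragraph{Monotonicity.}
Let $t'<t$, and suppose that the event defining $\psi_\beta(t)$ holds.
Take a finite $S$ with $o\in S\subseteq X_{t'}$, and let $S_0$ be the component of $o$ in $\bfT[S\cap X_t]$.
It meets at least $t(|S_0|+1-\beta)$ edges inside $X_t$, and none of these meets $S\setminus S_0$.
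Applying \eqref{dense} to $S\setminus S_0$ at level $t'$ shows that the event defining $\psi_\beta(t')$ holds.

\paragraph{Local convergence of $X_t$.}
Let $t$ not be an atom of $\ell(o)$.
We use three facts from \cite[Theorem 1, equation (6.1), and the proof of Proposition 7.1]{AS}.
If finite graphs converge locally to $\bfT$, their empirical load distributions converge weakly to the law of $\ell(o)$.
The mean of $\ell(o)$ is $\lambda/2$.
Finally,
\begin{equation}\label{AS}
 \Phi:=\E(\ell(o)-t)_+=\E\big[\ind(o\in X_t)\big(\tfrac12|N(o)\cap X_t|-t\big)\big].
\end{equation}
In $\bfH$ we have $e_{\bfH}(X)\leq\sum_{v\in X}\ell(v)$ for every $X$, with equality for $X=X_t$.
Hence
\begin{equation}\label{stability}
 F_t=f_t(X_t)=\sum_v(\ell(v)-t)_+,\qquad F_t-f_t(X)\geq\sum_{v\in X\triangle X_t}|\ell(v)-t|.
\end{equation}
The mean load in $\bfH$ tends to $\lambda/2$, so $F_t/n\to\Phi$ in probability.

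On $\bfT$, the indicator of $o\in X_t$ is measurable.
It can therefore be approximated, with arbitrarily small probability of error, by a rule that looks only at a ball of fixed radius.
Apply such a rule at every vertex of $\bfH$ to get a set $X$.
By local convergence and \eqref{AS}, $f_t(X)/n$ has a limit in probability, and this limit approaches $\Phi$ as the rule improves.
Since $t$ is not an atom, \eqref{stability} then makes $|X\triangle X_t|/n$ arbitrarily small w.h.p.
It follows that the marked graph $(\bfH,X_t)$ converges locally in probability to $(\bfT,X_t)$.

\paragraph{The size of the kernel.}
Keep $t$ as above.
Let $\mcK^L$ be the set of $v\in X_t$ such that every connected $S$ with $v\in S\subseteq X_t$ and $|S|\leq L$ meets at least $t(|S|+1-\beta)$ edges of $\bfH[X_t]$.
This is a local property of the marked graph.
So $|\mcK^L|/n$ converges in probability, and its limit decreases to $\psi_\beta(t)$ as $L\to\infty$.
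We claim that
\[
 \mcK_{t,\beta}(\bfH)\subseteq\mcK^L\subseteq\mcK_{t',\beta}(\bfH)\qquad\text{whenever }0<t'<t\text{ and }L(t-t')\geq t'.
\]
If $v\in\mcK_{t,\beta}(\bfH)$, then by Lemma~\ref{lem:strength} some maximizer of $f_t$ contains $v$, so $v\in X_t$ by \eqref{stability}.
The same lemma gives $f_t(X_t)-f_t(X_t\setminus S)\geq(1-\beta)t$ for all $S\ni v$, which proves the first inclusion.
For the second, $X_t$ is a witness.
It is enough to check connected sets $S$, and \eqref{dense} handles those that omit $v$ or have more than $L$ vertices.

Since the non-atoms are dense and the kernel is monotone in $t$, we conclude that
\[
 |\mcK_{t,\beta}(\bfH)|/n\to\psi_\beta(t)\quad\text{in probability}
\]
at every continuity point $t$ of $\psi_\beta$.
The bounds on $\phi_\beta$ now follow from Theorems~\ref{thm:main} and \ref{thm:converse}.

\paragraph{Strict inequalities.}
Let $\psi_0$ and $\psi_1$ be continuous at $t=1/\alpha$, and suppose that $\phi_1>0$.
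By Lemma~\ref{lem:strength}, $U=\mcK_{t,1}(\bfH-v)$ is the union of the maximizers of $f_t$ in $\bfH-v$, so it is itself a maximizer.
It is independent of $N(v)$ and has size $(\phi_1+o(1))n$ w.h.p.
By \eqref{strength}, $|N(v)\cap U|\leq h_t(v)\leq|N(v)|$.
With $k=\lceil t\rceil<2t$, Lemma~\ref{lem:strength} gives
\[
 \phi_0\geq\Pr[\Poi(\lambda\phi_1)\geq2t]>0,\qquad \phi_1-\phi_0\geq e^{-\lambda}(\lambda\phi_1)^k/k!>0.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:constant}}
Here $\alpha=1$ and $R=\Theta(n)$.
Write $\kappa=\Pr[\Poi(\lambda\theta)\geq3]$.

\paragraph{Lower bound.}
We may assume that $\lambda>1$.
W.h.p.\ the $2$-core $C$ of $\bfH$ has $(\kappa+o(1))n$ vertices whose degree in $C$ is at least three \cite{DLP}.
Fix $t>1$ and let $U$ maximize $f_t$.
Every $S\subseteq U$ meets at least $t|S|$ edges of $\bfH[U]$.
In particular $\bfH[U]$ has minimum degree at least two, so $U\subseteq C$.
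Moreover,
\[
 f_1(U)\geq f_t(U)\geq f_t(C)\geq f_1(C)-(t-1)n.
\]
Since $2f_1(W)=\sum_{v\in W}(\deg_{\bfH[W]}(v)-2)$, at least $(\kappa-2(t-1)-o(1))n$ vertices have degree at least three in $\bfH[U]$.

Fix an integer $L\geq2/(t-1)$ and let $t'=(L+2)/(L+1)>1$.
All but $o(n)$ of these vertices $v$ have an acyclic ball of radius $L$.
For such $v$, let $S$ be connected with $v\in S\subseteq U$.
If $|S|\leq L$, then $S$ meets at least $(2|S|+1)-(|S|-1)\geq t'(|S|+1)$ edges of $\bfH[U]$.
If $|S|>L$, it meets at least $t|S|\geq t'(|S|+1)$ of them.
As $t'\leq t$, it follows that $v\in\mcK_{t',0}(\bfH)$.
Theorem~\ref{thm:main} gives $\phi_0\geq\kappa-2(t-1)$, and we let $t\downarrow1$.

\paragraph{Upper bound.}
Fix $\epsilon>0$.
Call $v$ \emph{loose} under a bijection $\mu$ if it lies in a connected set $S$ of $\bfG_a\wedge_\mu\bfG_b$ with three properties: $|S|\leq M$; $S$ meets at most $|S|+1$ edges of that graph; and the vertices of $S$ in $\bfG_a$ and of $\mu(S)$ in $\bfG_b$ have degree at most $M$.

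The number of children of $o$ with infinitely many descendants is $\Poi(\lambda\theta)$.
If it is at most two, then $o$ and its finite branches form a set $S$ meeting at most $|S|+1$ edges.
Use local convergence, truncating first the size of $S$ and then the degrees.
For a large constant $M$, this shows that w.h.p.\ at most $(\kappa+\epsilon)n$ vertices fail to be loose under $\bfmu$.

Condition on the graphs and on the output $\hat\mu$.
Let $\mathcal M$ be the set of bijections $\mu\supseteq\hat\mu$ under which at least $\epsilon n$ vertices matched by $\hat\mu$ are loose and the intersection graph has at least $e^{-\lambda}n/2$ isolated vertices.
For $\mu\in\mathcal M$, take a loose matched vertex $v$, a corresponding set $S$, and an injection $g$ from $S$ to the isolated vertices outside $S$.
Form $\mu'$ by exchanging the partners of $w$ and $g(w)$ for every $w\in S$.
Only edges meeting $S$ can be lost, so $\Pi(\mu')\geq R^{-|S|-1}\Pi(\mu)$.
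There are $\Omega(n^{|S|})$ choices of $g$ and at least $\epsilon n$ choices of $v$.
The sum of $\Pi(\mu')$ over all these choices is therefore $\Omega(\Pi(\mu))$.

Each $\mu'$ arises from boundedly many tuples $(\mu,v,S,g)$.
Indeed, $(v,\mu(v))$ is one of the at most $2M$ pairs of $\hat\mu\setminus\mu'$.
Given this pair, connectivity and the degree bounds leave boundedly many possibilities for $S$ and $\mu|_S$.
These determine $g(w)=(\mu')^{-1}(\mu(w))$, and hence $\mu$.

No $\mu'$ contains $\hat\mu$.
Averaging over the graphs, we obtain a constant $c>0$ such that
\[
 \Pr[\hat{\bfmu}\not\subseteq\bfmu]\geq c\Pr\big[\hat{\bfmu}\subseteq\bfmu,\ |\hat{\bfmu}|\geq(\kappa+2\epsilon)n\big]-o(1).
\]
So the probability on the right cannot tend to one, and $\phi_0\leq\kappa+2\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:growing}}
The mutual information between $\bfmu$ and the graphs is at most $\binom n2I(p)$.
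Recovering $n-o(n)$ pairs w.h.p.\ requires it to be at least $(1-o(1))n\log n$.
This proves the negative statement.
For the positive statement, fix $\epsilon>0$ with $nI(p)\geq(2+4\epsilon)\log n$ for all large $n$, and put $m=(2+3\epsilon)(\log n)/n$.

\paragraph{A score function.}
Let $q$ be the product of the marginals of $p$, and let $\Lambda=p/q$ be the likelihood ratio on $\{0,1\}^2$.
Set $g=1+s(\Lambda-1)$ and $\chi=\log g$.
By concavity, $\E_p\chi\geq sI(p)$.
So we can choose $0<s\leq(2+3\epsilon)/(2+4\epsilon)$ with $\E_p\chi=m$.
Then $\E_qg=1$, and $\chi$ is bounded below by a constant depending only on $\epsilon$.

For $x$ bounded below, we have $0\leq e^x-1-x\leq x(e^x-1)$, $x^2=O(x(e^x-1))$, and $x(e^x-1)=O(xe^x-e^x+1)$.
Also $(\Lambda-g)\chi\geq0$, so $\E_q[g\chi-g+1]\leq\E_q[\Lambda\chi]=m$.
It follows that
\[
 |\E_q\chi|=O(m),\qquad\E_q\chi^2=O(m),\qquad\Delta:=\E_q[(\Lambda-1)\chi]=O(m).
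\]
All four terms of $\Delta$ are nonnegative.
Since the marginals are at most $1/2$, we have $\Lambda\leq2$ except possibly at $(1,1)$.
If $\Lambda(1,1)>2$, then $\Delta\geq p_{11}\chi(1,1)/2$.
As $np_{11}\to\infty$, we conclude that
\begin{equation}\label{moments}
 M:=\max|\chi|=o(\log n),\qquad\E_p\chi^2\leq\E_q\chi^2+M\Delta=o\big((\log n)^2/n\big).
\end{equation}

Let $\rho$ be the correlation coefficient of $p$, and let $\bar a,\bar b$ be the standardized bits.
Then $g=1+s\rho\bar a\bar b$ and $s\rho^2=\E_q[(\Lambda-1)(g-1)]\leq e^M\Delta\leq n^{-1+o(1)}$.
In the setting of Section~\ref{sec:lifted}, expanding the product over the domain of $\tau$ gives
\begin{equation}\label{mgf}
 \E\prod_ig(\bfA_i,\bfB_{\tau i})=\prod_{\text{cycles }Z\text{ of }\tau}\big(1+(s\rho^2)^{|Z|}\big),
\end{equation}
because only $\tau$-invariant index sets contribute.

\paragraph{Rough alignments.}
Fix $\eta>0$, small in terms of $\epsilon$.
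Two pairs $(u,v)$ and $(w,w')$ have \emph{score} $\chi(\bfG_a(\{u,w\}),\bfG_b(\{v,w'\}))$.
For a matching $\nu$ and $S\subseteq\nu$, let $W(\nu,S)$ be the total score of the two-element subsets of $\nu$ that meet $S$.
Call $\nu$ \emph{heavy} if $|\nu|\geq(1-\eta)n$ and $W(\nu,S)\geq(1+\epsilon)|S|\log n$ whenever $|S|\geq\eta n$.

W.h.p.\ every $\nu\subseteq\bfmu$ of size at least $(1-\eta)n$ is heavy.
Indeed, for $|S|\geq\eta n$ the mean of $W(\nu,S)$ is at least $m|S|(|\nu|-1)/2$, which exceeds the required value by $\Omega(n\log n)$.
By \eqref{moments} and Bernstein's inequality, each of the at most $3^n$ choices of $(\nu,S)$ fails with probability $e^{-\omega(n)}$.

W.h.p.\ every heavy matching has fewer than $\eta n$ wrong pairs.
Indeed, let $S$ be the set of wrong pairs of $\nu$, and identify the vertex sets through $\bfmu$.
The action of $\nu$ on vertex pairs meeting $S$ has at most $n/2$ cycles of length one and at most $n^2$ longer cycles.
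By \eqref{mgf}, $\E e^{W(\nu,S)}\leq e^n$ for large $n$.
At most $3^nn^k$ matchings have $k$ wrong pairs, so the probability in question is at most $\sum_{k\geq\eta n}(3e)^nn^{-\epsilon k}=o(1)$.

\paragraph{Testing pairs.}
Partition each of $\mcU_a$ and $\mcU_b$ into boundedly many blocks of size at most $\eta n/4$.
Let $X\subseteq\mcU_a$ and $Y\subseteq\mcU_b$ range over the unions of at most two blocks.
Looking only at $\bfG_a-X$ and $\bfG_b-Y$, choose a heavy matching $\nu_{XY}$ between these graphs, or the empty matching if there is none.
W.h.p.\ every $\nu_{XY}$ is heavy and has fewer than $\eta n$ wrong pairs.

Accept $(u,v)$ if, for all $X\ni u$ and $Y\ni v$, its total score with the pairs of $\nu_{XY}$ is at least $(2+\epsilon)\log n$.
Output the accepted pairs if they form a matching, and nothing otherwise.

Condition on $\bfmu$.
For a wrong pair $(u,v)$, choose $X\supseteq\{u,\bfmu^{-1}(v)\}$ and $Y\supseteq\{v,\bfmu(u)\}$.
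Given $\nu_{XY}$, the pairs of bits in this test are independent with law $q$.
Since $\E_qe^\chi=1$, the test is passed with probability at most $n^{-2-\epsilon}$.
Thus w.h.p.\ no wrong pair is accepted.

For a correct pair $(u,v)$ and any $X\ni u$, $Y\ni v$, the edges at $u$ and $v$ are independent of $\nu_{XY}$.
Condition on a value of $\nu_{XY}$ with at least $(1-2\eta)n$ correct pairs and at most $\eta n$ wrong ones.
Its correct pairs contribute terms with mean $m$, and its wrong pairs contribute terms with mean $\E_q\chi$.
The total score therefore has mean at least $(1-O(\eta))nm\geq(2+2\epsilon)\log n$.
Each term is independent of all but at most two others, so the variance is $O(n\E_p\chi^2+n\E_q\chi^2)=o((\log n)^2)$.
By Chebyshev's inequality, $(u,v)$ w.h.p.\ passes all of its boundedly many tests.
Markov's inequality shows that w.h.p.\ only $o(n)$ correct pairs are rejected. \qed

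\begin{thebibliography}{99}
\bibitem{CKMP} D. Cullina, N. Kiyavash, P. Mittal, and H. V. Poor, ``Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment,'' arXiv:1809.03553, 2018.
\bibitem{CK} D. Cullina and N. Kiyavash, ``Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:1711.06783, 2017.
\bibitem{WXY} Y. Wu, J. Xu, and S. H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' arXiv:2102.00082, 2021.
\bibitem{HM} G. Hall and L. Massouli\'e, ``Partial recovery in the graph alignment problem,'' arXiv:2007.00533, 2020.
\bibitem{GML} L. Ganassali, L. Massouli\'e, and M. Lelarge, ``Impossibility of partial recovery in the graph alignment problem,'' arXiv:2102.02685, 2021.
\bibitem{DD} J. Ding and H. Du, ``Matching recovery threshold for correlated random graphs,'' arXiv:2205.14650, 2022.
\bibitem{Du} H. Du, ``Optimal recovery of correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:2502.12077, 2025.
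\bibitem{Hajek} B. Hajek, ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, pp. 1398--1414, 1990.
\bibitem{AS} V. Anantharam and J. Salez, ``The densest subgraph problem in sparse random graphs,'' \emph{Ann. Appl. Probab.}, vol. 26, pp. 305--327, 2016.
\bibitem{Vassaux} L. Vassaux, ``Graph alignment in sparse inhomogeneous models via self-overlap,'' arXiv:2607.14948, 2026.
\bibitem{GRS} J. Gaudio, M. Z. R\'acz, and A. Sridhar, ``Exact community recovery in correlated stochastic block models,'' arXiv:2203.15736, 2022.
\bibitem{RS} M. Z. R\'acz and A. Sridhar, ``Matching correlated inhomogeneous random graphs using the $k$-core estimator,'' arXiv:2302.05407, 2023.
\bibitem{MWXY} C. Mao, Y. Wu, J. Xu, and S. H. Yu, ``Random graph matching at Otter's threshold via counting chandeliers,'' in \emph{Proc. STOC}, 2023.
\bibitem{CWY} J. Cheng, Z. Wang, and L. Ying, ``Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing,'' arXiv:2611.02281, 2026.
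\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, pp. 385--403, 2008.
\bibitem{DLP} J. Ding, E. Lubetzky, and Y. Peres, ``Anatomy of the giant component: The strictly supercritical regime,'' arXiv:1202.6112, 2012.
\end{thebibliography}
\end{document}
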